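# When to Code in Deadline-Constrained Multi-Channel Networks: The Last Three Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when redundancy should be used to deliver a burst of packets before a deadline over parallel erasure channels, where each channel use has a cost. The dynamic program for this problem, due to Cayci and Eryilmaz, has been characterized for a single packet and, approximately, for a single time-slot. We determine the form of its optimal policy at all but finitely many states. If transmission is profitable and the queue is long, the policy sends one uncoded packet over one channel until exactly three slots remain, and then encodes the entire queue in one block. The number three does not depend on the channel quality, the cost or the penalty. We also show that, over all queue-lengths, redundancy is confined to a final window of $\Theta(\mu^{-3}\log(2/\mu))$ slots, where $\mu$ is the probability that a channel is connected. These results give the second-order term of the optimal revenue as the burst and the deadline grow together.

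## I. Introduction

Real-time applications generate bursts of packets that become useless after a deadline. A transmitter with many intermittent channels can protect such a burst by spreading an erasure code across them. Since every active channel consumes power, the transmitter must decide how much redundancy to use and when to use it.

Cayci and Eryilmaz [1] formulated this decision as a dynamic program, which their learning algorithms solve in every frame. They characterized two extreme cases. With one packet and many slots, channel use increases as the deadline approaches. With many packets and one slot, a Gaussian approximation indicates that the whole queue should be sent at a rate below the channel mean, provided that the channel is good enough. Neither case shows how a burst should be divided among several slots.

In this paper, we ask when the optimal policy codes if there are many packets and many slots. One might expect a long queue to force early and sustained coding. We prove the opposite:

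- For every sufficiently long queue and every deadline, the optimal policy uses a single channel while four or more slots remain. In each of the last three slots, it attempts to send the whole queue (Theorem 2).
- Shorter queues may use redundancy earlier, but only within a final window. We find the length of this window up to constant factors (Theorem 1).

Both results concern exact optimizers in the binomial model. The number three comes from comparing two uses of a slot when $X$ packets are waiting. Up to logarithms, the first four attempts at sending the whole queue are worth $X$, $X^{1/2}$, $1$ and $X^{-1/2}$. An uncoded transmission before these attempts is also worth $X^{-1/2}$, and the logarithms break the tie in its favor.

Deadline-constrained scheduling has been studied under other cost structures. In [2], energy is convex in the number of bits, and a large payload is spread over all slots. In [3], the optimal network coding block size is shown to decrease toward the deadline, but one symbol is sent per slot, so there is no choice of how many channels to activate. Block sizes for incremental redundancy are optimized in [4], where the receiver retains symbols from failed attempts. In [5], growing blocks are used to learn an unknown erasure probability. These models do not cover the program in [1], and we know of no earlier characterization of it beyond the two extreme cases.

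Theorem 1 is a turnpike theorem in the sense of [6], although the finite-state discounted theory there does not apply. Our single-block estimates concern the familiar trade-off between rate and retransmissions [7], and we claim no novelty for the resulting $\sqrt{x\log x}$ overhead. The analysis of the window borrows two ideas from scalar conservation laws: monotone difference schemes [8] and backward characteristics [9].

## II. Dynamic Channel Encoding-Decoding Problem

We consider one frame of the model in [1].

**Channel Process:** Any number of channels can be activated in a slot, at a cost of $d>0$ each. Each is connected with probability $\mu\in(0,1)$, independently across channels and slots. We write $q=1-\mu$ and $S_m\sim\mathrm{Bin}(m,\mu)$.

**Arrival Process:** A burst of $a$ packets arrives at the start of a frame of $T$ slots. A delivered packet earns $1$, and an undelivered packet costs $\lambda\ge0$. The state $(s,X)$ means that $s$ slots and $X$ packets remain, and $s$ is called the stage.

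**Coding:** At a state with $X\ge1$, the controller selects a code $(m,x)$ with $m\ge0$ and $1\le x\le X$. All $x$ packets are delivered if at least $x$ of the $m$ channels are connected, and none is delivered otherwise. Let $P_{m,x}=\mathbb P(S_m\ge x)$ and $Q_{m,x}=1-P_{m,x}$. We omit subscripts when the code is clear. The choice $m=0$ is idling, and $(1,1)$ is an uncoded transmission.

The optimal revenue satisfies $J_0(X)=-\lambda X$, $J_s(0)=0$ and

$$J_s(X)=\max_{(m,x)}\big\{-dm+P\,(x+J_{s-1}(X-x))+Q\,J_{s-1}(X)\big\}.\tag{1}$$

### A. Loss of a Policy

Define the *loss* $L_s$ and the parameter $\theta$ by

$$J_s(X)=\Big(1-\frac d\mu\Big)X-\frac d\mu L_s(X),\qquad \theta=\frac{\mu(1+\lambda)}d-1.\tag{2}$$

Then $L_0(X)=\theta X$, $L_s(0)=0$, and (1) becomes

$$L_s(X)=\min_{(m,x)}\big\{w+P\,L_{s-1}(X-x)+Q\,L_{s-1}(X)\big\},\tag{3}$$

where

$$w=w_{m,x}=\mu m-xP_{m,x}=\mathbb E\big[S_m-x\,\mathbb I_{\{S_m\ge x\}}\big]\ge0.$$

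Thus $w$ is the expected number of wasted connected channels, and $w_{1,1}=0$. If $\theta\le0$, idling is optimal everywhere by induction. We therefore assume $\theta>0$.

The *gain* of a code at $(s,X)$ is

$$P\,[L_{s-1}(X)-L_{s-1}(X-x)]-w.$$

Optimal codes maximize the gain, and the maximum is $\delta_s(X)=L_{s-1}(X)-L_s(X)\ge0$.

### B. Conventions

Fix $\eta\in(0,1)$, and let $0<\mu\le1-\eta$ and $\eta\le\theta\le1/\eta$. Through Section IV-A and in the Appendix, constants and rates of convergence depend only on $\eta$, and on the stage when the stage is fixed. In particular, they are uniform as $\mu\to0$. Logarithms are natural, and

$$g(x)=\sqrt{qx\log x},\qquad \rho(x)=\sqrt{qx/\log x},\qquad \gamma=\mu/q.$$

## III. Properties of the Optimal Policy

In this section, we bound the marginal loss of a packet, estimate the loss of a single block, and show that a long queue is never split into coded blocks.

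### A. Marginal Loss

Define

$$D_s(X)=L_s(X)-L_s(X-1),\qquad \omega_s(k)=\sup_{Y\ge0}\{L_s(Y+k)-L_s(Y)\},$$

and write $\|D_s\|=\omega_s(1)$. The first lemma removes a packet from a code without changing its success probability.

**Lemma 1 (Shortening).** *Let $x\ge2$, let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $1/\mu$, and let $M=(m-\Gamma)^+$. Then*

$$\mathbb EP_{M,x-1}=P_{m,x},\qquad \mathbb Ew_{M,x-1}=w_{m,x}-(Q_{m,x}-q^m)\le w_{m,x}.\tag{4}$$

*Proof.* The first identity follows by conditioning on the position of the first connected channel. The second follows from $\mu\mathbb EM=\mu m-(1-q^m)$. Finally, $Q_{m,x}\ge q^m$. ∎

**Lemma 2.** *For $X\ge1$ we have $0<D_s(X)\le\theta$, and $\omega_s(k)$ is nonincreasing in $s$. Let $X\ge2$. If $(m,x)$ is optimal at $(s,X-1)$, then*

$$D_s(X)\le P\,D_{s-1}(X-x)+Q\,D_{s-1}(X).\tag{5}$$

*If $(m,X)$ is optimal at $(s,X)$, then*

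$$D_s(X)\ge Q-q^m+Q\,D_{s-1}(X).\tag{6}$$

*Proof.* Use at $Y+k$ a code that is optimal at $Y$, and idle if $Y=0$. This gives (5) and $\omega_s(k)\le\omega_{s-1}(k)$, and hence $D_s\le\theta$. Using the randomized code of Lemma 1 at $X-1$ gives (6).

Positivity follows by induction on $s$. Let $(m,x)$ be optimal at $(s,X)$. If $x<X$, using it at $X-1$ gives $D_s(X)\ge PD_{s-1}(X-x)+QD_{s-1}(X)>0$. If $x=X\ge2$, use (6). If $X=1$, then $L_s(1)\ge q^mL_{s-1}(1)>0$. ∎

Let

$$h(x)=\min_{m\ge x}\frac{w_{m,x}}{P_{m,x}},$$

which is the loss of repeating one block until it succeeds. The code $(1,1)$ has gain $\mu D_{s-1}(X)>0$, so every optimal code has positive gain. Consequently, it satisfies $m\ge x$, $\mu m\le(1+\theta)x$, and

$$L_{s-1}(X)-L_{s-1}(X-x)>h(x),\qquad Q\ge q^m\ge e^{-(1+\theta)x/q}.\tag{7}$$

### B. Repetition Codes and Long Codes

The best gain among codes with $x=1$ is $\phi(D_{s-1}(X))$, where

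$$\phi(b)=\max_{m\ge1}\{(1+b)(1-q^m)-\mu m\},\qquad b\ge0.$$

Comparing consecutive terms shows that $m$ is a maximizer exactly when $q^{1-m}\le1+b\le q^{-m}$. This is the single-packet rule of [1]. In particular, $m=1$ is the unique maximizer if $b<\gamma$, and it is not a maximizer if $b>\gamma$.

The function $\phi$ is convex and piecewise linear with $\phi(0)=0$. Its one-sided slopes have the form $1-q^m$ and satisfy

$$\frac b{1+b}\le\phi'(b)\le\frac{b+\mu}{1+b}<1.\tag{8}$$

Hence $\phi(b)\ge b^2/4$ on $[0,1]$. Since $2\gamma<q^{-2}-1$, all slopes on $[0,2\gamma]$ lie in $[\mu,2\mu]$.

Call a code *long* if $\mu m\ge x$, and let

$$G(x,z)=\min_{m:\ \mu m\ge x}\{w_{m,x}+zQ_{m,x}\}.$$

This is the loss of one long block when a failure incurs an additional loss $z$.

**Lemma 3 (Single block).** *We have $h(x)\ge q/2$ for all $x\ge2$. The following hold as $x\to\infty$, uniformly in $0\le z\le\theta x$.*

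1. *$G(x,z)\sim g(x)$, and every minimizer satisfies $\mu m-x\sim g(x)$ and $Q\sim\rho(x)/(x+z)$.*
2. *$G(x+1,z)-G(x,z)\le C/\rho(x)$.*
3. *A code that is not long satisfies $zP\le w$ or $w\ge x/12$.*
4. *$h(x)\sim g(x)$, its minimizers satisfy $Q\sim\rho(x)/x$, and $h(x)-h(x-1)\ge\rho(x)/(2x)$.*

The proof is in Appendix A. The function $G(x,\cdot)$ is piecewise linear, and its slope is the failure probability of a minimizer. Integrating part 1 gives, uniformly in $0\le z'<z\le\theta x$,

$$G(x,z)-G(x,z')\sim\rho(x)\log\frac{x+z}{x+z'}.\tag{9}$$

### C. A Long Queue Is Not Split

The next lemma expresses the saving obtained by merging two blocks.

**Lemma 4 (Merging).** *Let $\psi$ be defined on the integers $y\ge y_0\ge1$, with $\inf\psi>0$ and $\liminf_{y\to\infty}\psi(y)/g(y)\ge1$. Let $F_n$ be functions on $\{n,\dots,2n\}$ such that $F_n(k)\sim g(k)$ and $F_n(k+1)-F_n(k)\le C/\rho(n)$, uniformly in $k$. Then, for large $n$,*

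$$F_n(n+y)-F_n(n)\le\psi(y)/2\qquad\text{for all } y_0\le y\le n.$$

*Proof.* The hypotheses give $\psi(y)\ge c\sqrt{y\log 2y}$, and $y/\log 2y$ is nondecreasing on the positive integers. For $y\le\epsilon n$ and large $n$, the left side divided by $\psi(y)$ is therefore at most

$$C'\sqrt{\frac{y}{\log 2y}\cdot\frac{\log n}n}\le C'\sqrt{2\epsilon}.$$

Fix $\epsilon$ so that this is at most $1/2$. For $y=tn$ with $\epsilon\le t\le1$, the same ratio is at most $(\sqrt{1+t}-1)/\sqrt t+o(1)\le\sqrt2-1+o(1)$. ∎

A *flush* at $(s,X)$ is a code $(m,X)$ that attains $G(X,L_{s-1}(X))$.

**Proposition 1.** *Fix $s\ge1$. For large $X$, every optimal code at $(s,X)$ is a flush or has $x=1$, and only a flush is possible if $s=1$. Moreover, $L_s(X)\sim g(X)$ and $D_s(X)=O(1/\rho(X))$.*

*Proof.* We use induction on $s$, and write $f=L_{s-1}$. By (7), $f(1)\ge\theta e^{-(s-1)(1+\theta)/q}$. Thus $f$ can serve as $\psi$ in Lemma 4, including when $s=1$. By Lemma 3, so can $h$, with $y_0=2$.

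Let $(m,x)$ be optimal, and set $y=X-x$ and $z=f(X)-f(y)\in[0,\theta x]$. Then

$$f(y)+w+zQ=L_s(X)\le G(X,f(X))\sim g(X).\tag{10}$$

Suppose $x\le X/2$. If $s=1$, then $f(y)\ge\theta X/2$, which contradicts (10). If $s\ge2$ and $x\ge2$, Lemma 4 with $n=y$, $F_n=f$ and $\psi=h$ gives $z\le h(x)/2$, which contradicts (7). Hence $s\ge2$ and $x=1$.

Suppose $x>X/2$. Positive gain means $zP>w$, and (10) gives $w=o(x)$. By Lemma 3(3), the code is long, so $L_s(X)=f(y)+G(x,z)$. If $y\ge1$, apply (9) and then Lemma 4 with $n=x$, $F_n=G(\cdot,z)$ and $\psi=f$:

$$G(X,f(X))\le G(X,z)+o(1)f(y)\le G(x,z)+\big(\tfrac12+o(1)\big)f(y)<L_s(X).$$

This contradicts (10). Hence $y=0$, and the code is a flush.

In the first case $L_s(X)=f(X)-O(1)$, and in the second $L_s(X)=G(X,f(X))$. Thus $L_s\sim g$.

Finally, consider an optimal code at $(s,X-1)$. If it has $x=1$, the bound on $D_s(X)$ follows from (5) and the induction hypothesis. If it is a flush, then (9) and Lemma 3(2) give

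$$D_s(X)\le G(X,f(X))-G(X-1,f(X-1))\le C\frac{\rho(X)}X+\frac C{\rho(X)}=O\Big(\frac1{\rho(X)}\Big).\qquad∎$$

In particular, $D_1(X)\le C\sqrt{\log(2X)/X}$ for all $X\ge1$. Summing this nonincreasing bound and using Lemma 2, we obtain a constant $C_1$ such that

$$\omega_s(k)\le\Omega(k):=C_1\sqrt{k\log 2k}\qquad\text{for all } s,k\ge1.\tag{11}$$

The threshold in Proposition 1 depends on the stage. The next result is uniform in both the stage and the queue-length.

**Proposition 2.** *There is a constant $x_0\ge1$ such that every optimal code at every state with $s\ge7$ has $x\le x_0$.*

*Proof.* Let $x$ be large and $\epsilon=\rho(x)/x$. A code attaining $h(x)$ has $w=Ph(x)$, so (3) gives

$$L_s(x)-h(x)\le Q\,(L_{s-1}(x)-h(x)).$$

By Lemma 3(4), $L_5(x)\le h(x)+\theta xQ^5=h(x)+o(\epsilon^2)$. The same holds at $x-1$. Using a repetition code at stage 6, we get

$$L_6(x)\le h(x)-\phi\big(h(x)-h(x-1)\big)+o(\epsilon^2)\le h(x)-\epsilon^2/16+o(\epsilon^2)<h(x).$$

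Lemma 4 with $F_n=\psi=L_6$ and $n=\max\{x,Y\}$ shows that $L_6(x+Y)\le L_6(x)+L_6(Y)$ for every $Y\ge0$. Therefore, for $s\ge7$,

$$\omega_{s-1}(x)\le\omega_6(x)\le L_6(x)<h(x).$$

By (7), no code with this $x$ is optimal. ∎

## IV. Timing of the Optimal Codes

We first show that redundancy is confined to finitely many stages. We then identify these stages for long queues.

### A. The Coding Window

**Definition 1.** The *coding window* $W=W(\mu,\theta)$ is the supremum of the stages $s$ at which a code other than $(1,1)$ is optimal for some $X\ge1$.

Our strategy is to drive $\|D_s\|$ strictly below $\gamma$. We use two lemmas, which are proved in Appendices B and C. Let $b_0=\eta/(4x_0)\le1/4$.

**Lemma 5.** *There is a constant $s_1\ge6$ such that $\|D_{s_1}\|\le b_0$.*

For $s>s_1$ and $2\le x\le x_0$, we now have $\omega_{s-1}(x)\le x_0b_0<h(x)$. By (7) and Proposition 2, only codes with $x=1$ are optimal at these stages, so $L_s=L_{s-1}-\phi(D_{s-1})$. Set $D_s(X)=0$ for $X\le0$. Then, for $s>s_1$ and all integers $X$,

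$$D_s(X)=D_{s-1}(X)-\phi(D_{s-1}(X))+\phi(D_{s-1}(X-1)).\tag{12}$$

For $0<b\le1/4$, let $K(b)=\lceil C_2b^{-2}\log(1/b)\rceil$. Choose $C_2$ so large that $K(b)\ge1000$ and

$$\Omega(j)\le bj/20\qquad\text{for all } j\ge K(b).\tag{13}$$

**Lemma 6.** *Let $\gamma\le b\le b_0$, $r\ge s_1$ and $\|D_r\|\le\frac{31}{30}b$. For every integer $n\ge2K(b)/b$,*

$$\|D_{r+n}\|\le b+\frac b{30}\,e^{-bn/1000}.$$

Lemma 6 makes the excess of the marginal loss over $\gamma$ exponentially small. The proof of the following theorem shows that the excess then vanishes in finite time.

**Theorem 1 (Length of the Coding Window).** *There are constants $c,C>0$, depending only on $\eta$, such that*

$$c\,\mu^{-3}\log(2/\mu)\le W\le C\,\mu^{-3}\log(2/\mu).$$

*Proof.* 1) *Upper bound.* If $s\ge s_1$ and $\|D_s\|<\gamma$, then $W\le s$, because $\|D_s\|$ is nonincreasing. This settles the case $b_0<\gamma$. Assume $\gamma\le b_0$, so that $\mu\le1/4$.

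Let $\gamma_i=(62/61)^i\gamma$, and let $I\ge0$ be the least index with $\frac{31}{30}\gamma_I\ge b_0$. Then $\gamma_I\le b_0$. In $\lceil2K(\gamma_i)/\gamma_i\rceil$ stages, Lemma 6 reduces a bound of $\frac{31}{30}\gamma_i$ to $\frac{61}{60}\gamma_i=\frac{31}{30}\gamma_{i-1}$. Starting at $s_1$, apply this for $i=I,\dots,1$. By a geometric sum, it takes $O(\gamma^{-3}\log(1/\gamma))$ stages in total.

Let $K=K(\gamma)$, and apply Lemma 6 once more with $b=\gamma$ for $\lceil8000K/\gamma\rceil$ stages. We reach a stage $r=O(\mu^{-3}\log(1/\mu))$ with

$$\|D_r\|\le\gamma+\frac\gamma{30}e^{-8K}.$$

From this stage on, all marginal losses lie in $[0,2\gamma]$. Hence (12) reads

$$D_s(X)=(1-\nu)D_{s-1}(X)+\nu D_{s-1}(X-1),$$

where $\nu=\nu_s(X)\in[\mu,2\mu]$ is a chord slope of $\phi$ (take $\nu=\mu$ if the two values agree). Let $n=\lceil K/\mu\rceil$. Iterating gives $D_{r+n}(X)=\mathbb ED_r(X-V)$, where $V$ counts the jumps of an $n$-step walk whose jump probabilities lie in $[\mu,2\mu]$.

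By (11) and (13), some $j$ with $0\le j<K$ satisfies $D_r(X-j)\le\gamma/20$. Since $j\le n\mu\le2K$, we have $\binom nj\mu^j\ge1$ and

$$\mathbb P(V=j)\ge\binom nj\mu^j(1-2\mu)^n\ge e^{-4\mu n}\ge e^{-8K}.$$

Consequently, for every $X$,

$$D_{r+n}(X)-\gamma\le\gamma e^{-8K}\Big(\frac1{30}-\frac{19}{20}\Big)<0.$$

Thus $W\le r+n$.

2) *Lower bound.* Proposition 1 gives $W\ge1$, so we may assume that $\mu$ is small and $2\gamma\le\theta$. By Lemma 3, $h(x)\ge c_1\sqrt{x\log2x}$ for all $x\ge2$. Hence, for a small constant $c_2$, the integer $k=\lfloor c_2\mu^{-2}\log(1/\mu)\rfloor$ satisfies

$$2\gamma\min\{x,k\}\le h(x)\qquad\text{for all } x\ge2.$$

Let $f(X)=2\gamma\min\{X,k\}\le L_0(X)$. With $f$ as the continuation loss, codes with $x\ge2$ have nonpositive gain, and codes with $x=1$ have gain at most $\phi(2\gamma)\le4\mu\gamma$. Induction in (3) gives $L_s\ge f-4\mu\gamma s$.

If $s<k/(4\mu)$, it follows that $L_s(k)>\gamma k$. Then $D_s(X)>\gamma$ for some $X\le k$, and $(1,1)$ is not optimal at $(s+1,X)$. Therefore $W\ge k/(4\mu)$. ∎

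### B. The Last Three Slots

In the rest of the main text, $\mu$ and $\theta$ are fixed, and constants may depend on them.

**Theorem 2 (Three-Slot Rule).** *Let $d/(1+\lambda)<\mu<1$. There exists $X_0=X_0(\mu,\theta)$ such that the following hold for all $X\ge X_0$.*

1. *At every stage $s\ge4$, the unique optimal code is $(1,1)$.*
2. *At each stage $s\in\{1,2,3\}$, every optimal code has the form $(m_s,X)$. Any such choices satisfy $m_3\le m_2<m_1$, and $\mu m_s-X\sim\sqrt{qX\log X}$ as $X\to\infty$.*

*Proof.* By Theorem 1, only finitely many stages need to be considered. It therefore suffices to treat each fixed $s$ as $X\to\infty$. Write $\rho=\rho(X)$ and $\ell=\log(1+\theta)$.

By Proposition 1, only a flush is optimal at stage 1. For $s\ge2$, the same proposition gives $D_{s-1}(X)<\gamma$ for large $X$, so two candidates remain. The code $(1,1)$ has gain $\mu D_{s-1}(X)=O(1/\rho)$, and a flush has gain

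$$\Delta_s=L_{s-1}(X)-G(X,L_{s-1}(X)).$$

If a flush is optimal at stage $s-1$, then $L_{s-1}(X)=G(X,L_{s-2}(X))$. By (9),

$$\Delta_s\sim\rho\log\Big(1+\frac{\Delta_{s-1}}{X+L_{s-1}(X)}\Big).\tag{14}$$

Since $\Delta_1\sim\theta X$, we get $\Delta_2\sim\rho\ell$. This dominates $1/\rho$, so only a flush is optimal at stage 2. Next, (14) gives

$$\Delta_3\sim\frac{\rho^2\ell}X=\frac{q\ell}{\log X}.$$

This also dominates $1/\rho$, so only a flush is optimal at stage 3. A third application gives

$$\Delta_4\sim\frac\rho X\cdot\frac{q\ell}{\log X}=o(\rho/X).$$

The function $z-G(X,z)$ is increasing in $z$, and $L_{s-1}\le L_3$ for $s\ge4$. Hence $\Delta_s\le\Delta_4$ for all $s\ge4$.

Now apply (6) to the flush at stage 3. It has $Q\sim\rho/X$ and $q^m\le e^{-X}$, so

$$D_3(X)\ge(1-o(1))\,\rho/X.\tag{15}$$

Suppose that $s\ge4$ and that $D_{s-1}$ satisfies the bound in (15). Then $\mu D_{s-1}(X)>\Delta_s$ for large $X$, so $(1,1)$ is the unique optimal code. It follows that $D_s(X)=\mu D_{s-1}(X-1)+qD_{s-1}(X)$ for large $X$, and $D_s$ satisfies the same bound. Induction proves part 1.

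The estimate of $m_s$ in part 2 is Lemma 3(1). Adding the optimality inequalities for $m_2$ and $m_3$ gives

$$\big(L_1(X)-L_2(X)\big)\big(Q_{m_2,X}-Q_{m_3,X}\big)\le0.$$

The first factor is positive, and $Q_{m,X}$ is strictly decreasing in $m\ge X$, so $m_3\le m_2$. Finally, $Q_{m_2,X}/Q_{m_1,X}\to1+\theta$ by Lemma 3(1), so $m_2<m_1$. ∎

Theorems 1 and 2 give the form of the optimal policy outside the finite set $\{s\le W,\ X<X_0\}$. For long queues, Theorem 2 extends the monotonicity of channel use in [1, Prop. 3]. It also establishes the conclusions of [1, Props. 4 and 5] for long queues without a Gaussian approximation, at every $\mu<1$ for which transmission is profitable.

**Remark 1.** The learning algorithms of [1] solve (1) with a belief in place of $\mu$. Theorem 1 is uniform over beliefs in any compact subinterval of $(d/(1+\lambda),1)$. All such beliefs therefore prescribe the same decisions, except in a final group of slots whose size depends on neither $a$ nor $T$.

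## V. Case Study: Large Bursts with Long Deadlines

We now evaluate the optimal revenue. By (2), it suffices to find $L_T(a)$. Set $g(0)=0$.

**Proposition 3.** *For all $a$ and all $T\ge W$,*

$$L_T(a)=\mathbb E\,L_W\big((a-S_{T-W})^+\big).\tag{16}$$

*Along any sequence of pairs $(a,T)$ with $T\ge1$ on which $\mathbb Eg((a-S_T)^+)\to\infty$, we have $L_T(a)\sim\mathbb Eg((a-S_T)^+)$. In particular:*

1. *If $a\to\infty$ and $\mu T/a\to\tau\in[0,1)$, then $L_T(a)\sim\sqrt{q(1-\tau)\,a\log a}$.*
2. *If $T\to\infty$ and $(a-\mu T)/\sqrt{\mu qT}\to\xi\in\mathbb R$, then, for a standard Gaussian $Z$,*

$$L_T(a)\sim(\mu qT)^{1/4}\sqrt{\tfrac q2\log T}\;\,\mathbb E\sqrt{(\xi+Z)^+}.$$

*Proof.* In the first $T-W$ slots, the optimal policy uses $(1,1)$ while the queue is nonempty. This gives (16).

The function $L_W$ is $\theta$-Lipschitz, so replacing $S_{T-W}$ by $S_T$ changes (16) by at most $\theta W$. By Proposition 1, for every $\epsilon>0$ there is a constant $C_\epsilon$ with $|L_W-g|\le\epsilon g+C_\epsilon$. This proves the equivalence for $T\ge W$. For the finitely many smaller values of $T$, it follows directly from Proposition 1.

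Part 1 follows from the law of large numbers and bounded convergence. For part 2, let $\sigma=\sqrt{\mu qT}$ and $Y=(a-S_T)^+$. By the central limit theorem, $g(Y)/g(\sigma)$ converges in distribution to $\sqrt{(\xi+Z)^+}$. Its square is at most $(Y/\sigma)\log a/\log\sigma$, which has bounded mean. Hence the expectations converge. ∎

Thus, extending the deadline from one slot to $o(a)$ slots leaves the leading term of the loss unchanged. The loss falls from order $\sqrt{a\log a}$ to order $a^{1/4}\sqrt{\log a}$ when the deadline reaches $a/\mu$.

## VI. Conclusion

We investigated when a deadline-constrained transmitter should use redundancy. We proved that a long queue is served by uncoded transmissions until exactly three slots remain, and is then sent as one block. Over all queue-lengths, redundancy is confined to a final window, for which we gave upper and lower bounds of the same order.

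We did not compute $X_0$ or the sharp constant in the length of the window. As in the recursion of [1], we assumed that the number of channels is unlimited and that failed blocks are discarded. It would be interesting to determine how the rule changes when either assumption is removed.

## Appendix

### A. Proof of Lemma 3

Write $u=\mu m-x$, $B_k=\mathbb P(S_m=k)$ and $\beta_m=B_{x-1}/Q_{m,x}$. Then

$$w+zQ=u+(x+z)Q,\qquad Q_{m+1,x}=(1-\mu\beta_m)Q_{m,x}.$$

**Claim 1.** *If $u\sim\alpha g(x)$ for a fixed $\alpha>0$, then $\beta_m\sim\alpha/\rho(x)$ and $Q_{m,x}=x^{-\alpha^2/2+o(1)}$.*

*Proof.* The variance of $S_m$ is $q(x+u)$. Stirling's formula gives $B_{x-1}=x^{-(1+\alpha^2)/2+o(1)}$, uniformly for $q\ge\eta$. For $1\le j<x$,

$$\frac{B_{x-j-1}}{B_{x-j}}=\frac{q(x-j)}{qx+u+\mu(j+1)}.$$

These ratios decrease in $j$, and they equal $1-(1+o(1))u/(qx)$ uniformly for $j\le\sqrt x$. Since $u/\sqrt x\to\infty$, comparison with geometric series gives $Q_{m,x}/B_{x-1}\sim qx/u\sim\rho(x)/\alpha$. ∎

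1) Fix $\epsilon\in(0,1)$. If $u\sim(1+\epsilon)g(x)$, Claim 1 gives $(x+z)Q=o(g(x))$. If $0\le u\le(1-\epsilon)g(x)$, Claim 1 and the monotonicity of $Q$ in $m$ give $xQ/g(x)\to\infty$. Since $\epsilon$ is arbitrary, $G(x,z)\sim g(x)$, and every minimizer has $u\sim g(x)$.

Comparing a minimizer $m$ with $m\pm1$ gives

$$(x+z)\beta_mQ_{m,x}\le1\le(x+z)\beta_{m-1}Q_{m-1,x}.$$

By Claim 1, $\beta_m\sim\beta_{m-1}\sim1/\rho(x)$, and hence $Q_{m-1,x}\sim Q_{m,x}$. Therefore $Q_{m,x}\sim\rho(x)/(x+z)$.

2) Let $m$ attain $G(x,z)$, and let $t=1-\mu\beta_m$. For large $x$, we have $t>q$. Write $Q_{j,x}=\mathbb P(N_x>j)$ for all integers $j$, where $N_x$ is a sum of $x$ independent copies of $\Gamma$. The negative binomial mass function is log-concave, and so is its tail. Hence $Q_{m+j,x}\le Q_{m,x}t^j$ for every integer $j$.

Let $\Gamma'$ be an independent copy of $\Gamma$. The randomized code $(m+\Gamma',x+1)$ is long, and its expected value of $u$ equals that of $(m,x)$. Its failure probability is

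$$\mathbb EQ_{m+\Gamma'-\Gamma,\,x}\le Q_{m,x}\frac{\mu^2t}{(1-qt)(t-q)}=\frac{Q_{m,x}}{1-q\beta_m^2/t}.$$

By part 1,

$$G(x+1,z)-G(x,z)\le Q_{m,x}\big(1+O(x\beta_m^2)\big)=O(1/\rho(x)).$$

3) If $\mu m\le3x/4$, Chebyshev's inequality gives $P\le16\mu m/x^2$. For large $x$, this implies $(x+z)P\le\mu m$, that is, $zP\le w$. If $3x/4<\mu m<x$, the Berry–Esseen theorem gives $Q\ge\mathbb P(S_m\le\mu m)\ge1/3$ for large $x$. Then $w=u+xQ\ge x/12$.

4) A minimizer of $G(x,0)$ shows that $h(x)\le(1+o(1))g(x)$. By part 3 with $z=\theta x$, every minimizer $m$ of $h(x)$ is long. Hence $h(x)\ge G(x,0)$, and $h\sim g$.

Every code with $x$ packets satisfies $w+h(x)Q\ge h(x)$, with equality at $m$. Thus $m$ attains $G(x,h(x))$, and part 1 gives $Q\sim\rho(x)/x$.

For any $x\ge2$, apply Lemma 1 to a minimizer of $h(x)$. Since $w_{M,x-1}\ge h(x-1)P_{M,x-1}$, we obtain

$$h(x)-h(x-1)\ge(Q-q^m)/P\ge0.$$

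For large $x$, we have $q^m\le e^{-x}$, so this difference is at least $\rho(x)/(2x)$.

Since $h$ is nondecreasing, it remains to show that $h(2)\ge q/2$. For $m=2$, we have $w/P=2q/\mu$. For $m\ge3$, we have $w_{m,2}\ge B_1+\mathbb P(S_m\ge3)$ and $B_2^2\le3B_1B_3$. Hence $B_2\le B_1+B_3\le w_{m,2}$, and $P_{m,2}\le2w_{m,2}$. ∎

### B. Proof of Lemma 5

Let $r\ge6$, and suppose that $b=\|D_r\|\ge b_0$. Set $\epsilon=b_0^2/8$, so that $\phi(b)\ge2\epsilon$. For $s\ge r$, let $e_s(X)=b-D_s(X)\ge0$.

**Claim 2.** *There is a constant $\kappa\in(0,1)$ with the following property. If $s>r$ and $e_s(X)\le\epsilon$, then for some $1\le x\le\min\{x_0,X-1\}$,*

$$\max\{e_{s-1}(X),\,e_{s-1}(X-x)\}\le e_s(X)/\kappa.$$

*Proof.* We have $\delta_s(X)\ge\phi(D_{s-1}(X))$, and $t-\phi(t)$ is increasing by (8). Hence

$$D_s(X)=D_{s-1}(X)-\delta_s(X)+\delta_s(X-1)\le b-\phi(b)+\delta_s(X-1).$$

It follows that $\delta_s(X-1)\ge\epsilon$, so $X\ge2$. An optimal code at $(s,X-1)$ has $x\le x_0$ by Proposition 2, and its gain is at most $P\theta x_0$. Thus $P\ge\epsilon/(\theta x_0)$, while $Q\ge e^{-(1+\theta)x_0/q}$ by (7). Finally, (5) gives $e_s(X)\ge Pe_{s-1}(X-x)+Qe_{s-1}(X)$. ∎

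Choose a constant integer $k$ with $\Omega(kx_0+1)<(k+1)b_0/2$. Suppose that $e_{r+k}(Y_0)\le\kappa^k\epsilon$ for some $Y_0\ge1$. Claim 2 produces points $Y_0>Y_1>\dots>Y_k\ge1$, with gaps at most $x_0$, such that $e_{r+k-i}(Y_i)\le\kappa^{k-i}\epsilon$. Applying the claim repeatedly at each $Y_i$ gives $e_r(Y_i)\le\epsilon$, and hence $D_r(Y_i)\ge b_0/2$.

Since $D_r$ is positive,

$$L_r(Y_0)-L_r(Y_k-1)\ge(k+1)b_0/2,$$

which contradicts (11). Therefore $\|D_{r+k}\|\le\|D_r\|-\kappa^k\epsilon$ whenever $\|D_r\|\ge b_0$. Since $\|D_6\|\le\theta$, the lemma follows. ∎

### C. Proof of Lemma 6

Let $p=1-q^m$ be the right slope of $\phi$ at $b$. Since $b\ge\gamma$, we have $m\ge2$. By (8) and $b\le1/4$, we have $\mu m\ge p\ge4b/5$. The concavity of $j\mapsto1-q^j$ gives

$$pb-\phi(b)=\mu m-p=\mu\sum_{j=0}^{m-1}(1-q^j)\ge\frac{\mu p(m-1)}2\ge\frac{pb}5.$$

By (8) and $\mu\le b$, the slopes of $\phi$ on $[b,\frac{31}{30}b]$ are at most $3p$. Therefore

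$$\phi\big(\tfrac{31}{30}b\big)\le0.9\,pb.\tag{17}$$

Let $v_s=(D_s-b)^+$. The right side of (12) is nondecreasing in both marginal losses. Replacing each of them by its maximum with $b$ gives

$$v_s(X)\le(1-\nu)v_{s-1}(X)+\nu\,v_{s-1}(X-1),\tag{18}$$

where $\nu=\nu_s(X)\in[p,1)$ is a chord slope of $\phi$ on $[b,\infty)$. We take $\nu=p$ if the endpoints coincide.

Fix $X$, and define a walk by $Y_{r+n}=X$ and $Y_{s-1}=Y_s-\chi_s$. Given the preceding steps, $\chi_s$ is Bernoulli with mean $\nu_s(Y_s)$. Let $\mathcal E$ be the event that $v_s(Y_s)>0$ for all $r\le s\le r+n$. Iterating (18), and stopping whenever $v_s(Y_s)=0$, yields

$$v_{r+n}(X)\le\frac b{30}\,\mathbb P(\mathcal E).$$

On $\mathcal E$, every $Y_s$ is positive, and (17) gives

$$L_s(Y_s)-L_{s-1}(Y_{s-1})=\chi_sD_s(Y_s)-\phi\big(D_{s-1}(Y_{s-1})\big)\ge b\chi_s-0.9\,pb.$$

Let $V=\sum_s\chi_s$. Summing over $s$ and using $L_{r+n}\le L_r$ and (11), with $\Omega(0)=0$, we obtain

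$$bV-0.9\,pbn\le L_r(X)-L_r(X-V)\le\Omega(V).$$

If $V\ge0.95\,pn$, then $V\ge K(b)$. In that case (13) gives $0.95\,V\le0.9\,pn$, which is impossible because $0.95^2>0.9$. Hence $\mathcal E$ implies $V<0.95\,pn$.

Finally, $V$ stochastically dominates $\mathrm{Bin}(n,p)$. The Chernoff bound gives

$$\mathbb P(\mathcal E)\le e^{-pn/800}\le e^{-bn/1000}.\qquad∎$$
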